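\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand*{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Sharp Bernoulli bounds for mean square stabilizability\\ over positively dependent Markov channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wireless networked control systems are often designed on a Bernoulli model of packet loss, although fading makes the losses bursty. We determine what this model can certify. We study state feedback for linear plants with any number of states and inputs, whose input vector is set to zero when its packet is lost. The channel is a stationary Markov chain that is positively dependent, in the sense that two consecutive states are conditionally independent and identically distributed. This includes Gauss--Markov shadowing with nonnegative correlation and all its finite-state abstractions. We prove that a plant that is not mean square stabilizable under Bernoulli losses with the same mean cannot be stabilized by any causal controller, even one that knows the current channel state. In the other direction, if the decay rate of the burst length distribution is below the critical Bernoulli loss probability $q_c$ of the plant, then the constant Bernoulli gain tuned to that rate is stabilizing. For a finite-state channel in this class, with transition matrix $P$ and diagonal matrix $D$ of loss probabilities, $\rho(PD)<q_c$ is sufficient and $\rho(P^{\kappa}D)<q_c$ is necessary, where $\kappa$ is the controllability index of the unstable part of the plant. For every such channel, both conditions are the best possible in terms of $q_c$ and $\kappa$.
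\end{abstract}

\section{INTRODUCTION}
A wireless link between a controller and an actuator loses packets, and because fading and interference persist over several time slots, it loses them in bursts. A basic question for a wireless networked control system is which plants can be stabilized over such a link, and how much the controller has to know about the link to do so.

For Bernoulli losses the answer is a single number. Each plant has a critical loss probability $q_c$, and below it the modified algebraic Riccati equation (MARE) yields a stabilizing constant gain \cite{sinopoli,schenato}. For a single input, $q_c=M^{-2}$, where $M$ is the product of the moduli of the unstable eigenvalues \cite{elia,schenato}. For Markov channels the usual tool is the theory of Markov jump linear systems (MJLSs) \cite{costa}, applied to two-state chains in \cite{xie,mo} and to delayed mode observations in \cite{matei}. Zacchia Lun and D'Innocenzo \cite{source} characterized stabilizability over a finite-state Markov channel by coupled matrix inequalities. They also showed, on a WirelessHART model, that the Bernoulli abstraction with the correct mean loss rate can predict stability wrongly. Their framework has since been extended to output feedback \cite{impicciatore} and to dropout compensation \cite{compensation}. These tests decide one pair of plant and channel at a time. They do not say in which direction the Bernoulli abstraction errs, or how to correct it, and they do not apply to the continuous-state fading model from which the finite chain is derived.

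The closest explicit results that we know are the following. A constant gain is stabilizing if the conditional probability of losing the next packet is below $q_c$ in \emph{every} channel state; see \cite[Theorems 13 and 21]{xu} for this argument in a consensus setting. That condition is void when deep fades are possible. In the other direction, long bursts force $\rho(A)^2\rho(PD)<1$, where $A$ is the state matrix, $P$ is the transition matrix of the channel, and $D$ is the diagonal matrix of its loss probabilities. This condition is exact for remote estimation with a smart sensor \cite{liu}, but for control it is not exact even without memory, since it sees only one eigenvalue. Data-rate theorems for Markov channels \cite{you,minero} allow an encoder and a decoder, and so concern a different architecture.

The main contribution of this article is a two-sided comparison between Markov and Bernoulli channels, for plants of any dimension and with any number of inputs sent in one packet. It holds for the channels that we call \emph{positive} (Definition~\ref{def:positive}). For a finite-state positive channel with mean loss rate $\bar q$ it reads
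\begin{align*}
\rho(PD)<q_c\ &\Rightarrow\ \text{a constant gain stabilizes}\\
&\Rightarrow\ \text{some causal controller stabilizes}\\
&\Rightarrow\ \rho(P^{\kappa}D)<q_c\ \Rightarrow\ \bar q<q_c,
\end{align*}
where $\kappa$ is the controllability index of the unstable part of the plant. Thus the usual Bernoulli abstraction can only err on the optimistic side. Memory lets a controller predict losses and act ahead of them, but this never makes up for the bursts. The abstraction becomes safe when $\bar q$ is replaced by $\rho(PD)$, and the resulting controller needs no channel measurements. Neither threshold can be improved in terms of $q_c$ and $\kappa$, for any finite-state positive channel. The comparison also holds on continuous state spaces, with $\rho(P^\kappa D)\le q_c$ in place of the strict inequality. Both directions can fail without positivity. We do not give a plant-by-plant criterion between the two thresholds.

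\textbf{Notation and preliminaries}. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $^*$ for the conjugate transpose, $\rho(\cdot)$ for the spectral radius, $\succeq$ and $\succ$ for the semidefinite and definite orders, and $\|x\|_X^2=x^*Xx$. For functions of a random element, $\langle f,g\rangle=\E(\bar fg)$, and $\|\cdot\|_p$ is the $L^p$ norm. Operators on functions act entrywise on matrix-valued functions. A logarithm multiplied by a vanishing weight is read as zero.

\section{COMMUNICATION CHANNEL MODEL}\label{sec:channel}
The channel state $(\theta_k)_{k\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space $\mathbb S$, with marginal law $\mathbf p$ and transition operator $(Pf)(\theta)=\E(f(\theta_{1})\mid\theta_0=\theta)$ on $L^2(\mathbf p)$. When $\mathbb S$ is finite, every state is assumed to have positive probability, and $P=[p_{ij}]$. The variable $\nu_k$ equals $1$ if packet $k$ is delivered and $0$ otherwise. Given the whole chain, the $\nu_k$ are independent, and $\nu_k=0$ has probability $q(\theta_k)$. We denote by $D$ the multiplication by $q$, and assume that the mean loss rate $\bar q=\E q$ is not zero.

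\begin{definition}\label{def:positive}
The channel is \emph{positive} if there is a random element $\zeta$ conditionally on which $\theta_0$ and $\theta_1$ are independent and identically distributed (i.i.d.).
\end{definition}

In statistics this is known as positive dependence by mixture \cite{shaked}. We use the same letter $T$ for the two \emph{half steps}
\[
f\mapsto \E(f(\theta_1)\mid\zeta),\qquad g\mapsto\E(g(\zeta)\mid\theta_0).
\]
They are adjoint to each other, and $P=T^2$. Hence a positive channel is reversible, and $0\preceq P\preceq I$.

\textbf{Analytic model.} Following \cite{source}, let the signal-to-noise-plus-interference ratio (SNIR) in decibels, $\Gamma_k$, be normally distributed, and let $q(\Gamma_k)$ be the packet error rate. By the \emph{analytic channel} we mean $\theta_k=\Gamma_k$, where $\Gamma_k$ is a stationary Gauss--Markov process whose consecutive samples have correlation coefficient $r\in[0,1)$.

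\textbf{Finite-state abstractions.} Divide the range of the SNIR into finitely many regions of positive probability. The associated abstraction has one state for each region. Its transition probabilities are obtained from the law of $(\Gamma_0,\Gamma_1)$, and its loss probabilities are the conditional means of $q$ on the regions \cite{sadeghi,source}.

\begin{proposition}\label{prop:examples}
The following channels are positive:
\begin{itemize}
\item[(a)] the analytic channel and its finite-state abstractions;
\item[(b)] a reversible continuous-time Markov process sampled periodically;
\item[(c)] a finite reversible chain with $p_{ii}\ge 1/2$ for all $i$;
\item[(d)] a two-state chain with $p_{12}+p_{21}\le1$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\textbf{Burst rates.} For a positive channel and $j\ge1$, define
\begin{equation}\label{eq:beta}
\beta_j\triangleq\|D^{1/2}P^jD^{1/2}\|=\rho(P^jD).
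\end{equation}
Let $\mathcal B_j$ be the set of the Rayleigh quotients
\begin{equation}\label{eq:rayleigh}
b=\frac{\langle qh,P^j(qh)\rangle}{\E(qh^2)},
\end{equation}
where $h\ge0$ is bounded and $\E(qh^2)>0$.

\begin{proposition}\label{prop:beta}
For a positive channel,
\[
\operatorname{ess\,sup}Pq\ \ge\ \beta_1\ge\beta_2\ge\dots\ge\bar q .
\]
The set $\mathcal B_j$ lies in $(0,1]$, contains a number not smaller than $\bar q$, and has supremum $\beta_j$, which is attained if $\mathbb S$ is finite. For each $b\in\mathcal B_j$ there is $c>0$ such that, for all $L\ge1$,
\begin{equation}\label{eq:burst}
c\,b^{L}\le\Pr(\nu_j=\nu_{2j}=\dots=\nu_{Lj}=0)\le\beta_j^{L}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

By \eqref{eq:burst}, $\beta_1$ is the exponential decay rate of the probability of $L$ consecutive losses, and $\beta_j$ is the same rate for losses spaced $j$ slots apart. These numbers are therefore determined by the statistics of the acknowledgments alone. For a Bernoulli channel they all equal $\bar q$.

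\section{CONTROL SCHEMES}
Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+\nu_kBu_k,\qquad x_k\in\mathbb F^n,
\end{equation}
with deterministic $x_0$. To exclude trivial cases, we always assume that $(A,B)$ is stabilizable and $\rho(A)\ge1$. Let $\mathbb X_s$ be the invariant subspace of $A$ that corresponds to its eigenvalues in the open unit disc. The controllability index of the unstable part is the least $\kappa$ such that
\[
\mathbb X_s+\range[\,B,\ AB,\ \dots,\ A^{\kappa-1}B\,]=\mathbb F^n .
\]

\textbf{Control with channel state information.} An input sequence is \emph{admissible} if $u_k$ is measurable with respect to
\[
\mathcal H_k\triangleq\sigma(\theta_t,\ t\le k;\ \ \nu_t,\ t<k).
\]
It may depend on $x_0$ in any way. This covers nonlinear and time-varying state feedback with unlimited memory and knowledge of the current channel state. In particular, it covers the delayed mode-dependent laws $u_k=K_{\theta_{k-1}}x_k$ of \cite{source}, and the mode-independent laws $u_k=Kx_k$.

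\begin{definition}\label{def:stab}
The plant is \emph{mean square stabilizable} over the channel if for each $x_0$ some admissible input sequence gives $\E\|x_k\|^2\to0$.
\end{definition}

For a finite ergodic chain and gains $K_{\theta_{k-1}}$, this convergence is equivalent to mean square stability under additive white noise \cite[Proposition 3 and Theorem 1]{source}. Our necessary conditions thus apply to the notion used there.

\textbf{Linear quadratic regulation with Bernoulli dropouts.} For $a\in[0,1]$ and $X\succeq0$, define the matrix $\mathcal R_a(X)$ by
\begin{equation}\label{eq:R}
\|x\|^2_{\mathcal R_a(X)}=a\|Ax\|_X^2+(1-a)\min_u\|Ax+Bu\|_X^2 .
\end{equation}
The right side is nondecreasing in $a$ and in $X$, and homogeneous in $X$. As an infimum of continuous functions, it is upper semicontinuous in $(a,X)$. For $X\succ0$,
\[
\mathcal R_a(X)=A^*X^{1/2}\big(I-(1-a)\Pi\big)X^{1/2}A,
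\]
where $\Pi$ is the orthogonal projector onto $\range(X^{1/2}B)$. Therefore
\begin{equation}\label{eq:det}
\det\mathcal R_a(X)=|\det A|^2\,a^{\rank B}\det X .
\end{equation}

By the Lyapunov criterion, a constant gain can stabilize \eqref{eq:plant} under Bernoulli losses of probability $a$ if and only if $X\succ\mathcal R_a(X)$ for some $X\succ0$. These values of $a$ form an interval $[0,q_c)$ with $0<q_c\le1$, and $1-q_c$ is the critical arrival probability of the MARE \cite{schenato}. If $B$ has rank one, then \cite{elia,schenato}
\begin{equation}\label{eq:mahler}
q_c=M^{-2},\qquad M\triangleq\prod\nolimits_i\max\{1,|\lambda_i(A)|\}.
\end{equation}

Fix weights $R\succ0$ and $Q\succeq0$ with $(A,Q)$ observable. For a design loss probability $\beta\in[0,q_c)$, the MARE
\begin{align}
X={}&Q+A^*XA\nonumber\\
&-(1-\beta)A^*XB(R+B^*XB)^{-1}B^*XA\label{eq:mare}
\end{align}
has a solution $X\succ0$ (the standard argument is recalled in the proof of Theorem~\ref{th:gain}). The \emph{Bernoulli gain} is
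\begin{equation}\label{eq:gain}
K_\beta\triangleq-(R+B^*XB)^{-1}B^*XA .
\end{equation}

\section{STABILIZABILITY ANALYSIS}\label{sec:analysis}
\textbf{Necessary conditions.} We start with a lower bound on the growth of the state under any controller.

\begin{proposition}\label{prop:growth}
Let the channel be positive. Let $A$ be invertible, let $(A,B)$ be controllable with controllability index at most $j$, and put $m=\rank B$. Then $\mathbb F^n$ has a basis $(e_\alpha)$ with the following property. For each $b\in\mathcal B_j$ there is $c>0$ such that trajectories $x^\alpha_k$ of \eqref{eq:plant} with $x_0^\alpha=e_\alpha$ and arbitrary admissible inputs satisfy
\begin{equation}\label{eq:growth}
\sum\nolimits_\alpha\E\|x_k^\alpha\|^2\ge c\,\big(|\det A|^2b^m\big)^{k/n},\quad k\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

For a Bernoulli channel this is the familiar determinant argument based on \eqref{eq:det}. With memory, the cost-to-go matrix depends on the channel state, and averaging its log-determinant produces only the geometric mean of $q$. That mean vanishes as soon as one state is lossless. The proof instead factors the determinant into pivots and averages each pivot under its own tilted law of the channel state, in the spirit of the Donsker--Varadhan formula \cite{dv}. Each chain of the Brunovsk\'y form is eliminated from both ends toward its middle, an order suggested by the basis of Cantero, Moral and Vel\'azquez \cite{cmv}. Positivity supplies the half step at which two pivots that have to exchange places carry the same tilted law, so that the exchange costs nothing.

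An auxiliary fact about the Bernoulli operator \eqref{eq:R} reduces a general plant to the case of Proposition~\ref{prop:growth}.

\begin{proposition}\label{prop:quotient}
If $q_c\le b\le1$, there is an $A$-invariant subspace $\mathbb V$, with $\mathbb X_s\subseteq\mathbb V\ne\mathbb F^n$, such that the pair $(\hat A,\hat B)$ induced on $\mathbb F^n/\mathbb V$ satisfies $|\det\hat A|^2\,b^{\rank\hat B}\ge1$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{th:converse}
If the plant \eqref{eq:plant} is mean square stabilizable over a positive channel, then
\begin{equation}\label{eq:converse}
\bar q<q_c,\qquad\beta_\kappa\le q_c,\qquad\rho(A)^2\beta_1\le1 .
\end{equation}
If $\mathbb S$ is finite, all three inequalities are strict.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The third inequality is the known burst condition, included for later use. The first says that a negative verdict of the Bernoulli abstraction is final on a positive channel. No channel estimation or prediction can overturn it.

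\textbf{Mode-independent control.} The next theorem identifies a Bernoulli model whose positive verdict can be trusted.

\begin{theorem}\label{th:gain}
Let $\beta<q_c$, $R\succ0$, $Q\succeq0$, and let $(A,Q)$ be observable. There are $c<\infty$ and $\gamma<1$, depending only on $A,B,Q,R$ and $\beta$, such that $u_k=K_\beta x_k$ gives
\begin{equation}\label{eq:decay}
\E\|x_k\|^2\le c\,\gamma^k\|x_0\|^2,\qquad k\ge0,
\end{equation}
over every positive channel with $\beta_1\le\beta$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The channel may have states in which the next loss is almost certain, so $x^*Xx$ need not decrease in conditional mean. The proof instead bounds the second moments in a Hilbert space norm, as is done for Chernoff bounds on Markov chains \cite{leon,garg}. The specific observation is that, in the coordinates given by the MARE, the channel acts on each entry of the second moment separately. By linearity and stationarity, \eqref{eq:decay} also gives convergent second moments when independent white noise is added to \eqref{eq:plant}.

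\begin{remark}
It is stated in \cite[Theorem 3]{source} that the MARE at $\beta=\bar q$ gives a mode-independent solution of the coupled Riccati equations of the MJLS. Inserting a common matrix in those equations shows that, for a nonzero gain, this requires $Pq$ to be constant. Theorem~\ref{th:gain} provides a guarantee that survives channel memory. It asserts stability of $K_\beta$, not optimality.
\end{remark}

For the analytic model, $\beta_1$ can be bounded without any discretization. It suffices to replace the mean of the packet error rate by a higher moment.

\begin{corollary}\label{cor:analytic}
Let $q$ be the packet error rate of the analytic channel, and put $p=(1+r)/(1-r)$. That channel and all its finite-state abstractions have $\beta_1\le\|q\|_p$. Hence, if $\|q\|_p\le\beta<q_c$, the one gain $K_\beta$ gives \eqref{eq:decay} over all of them.
\end{corollary}
\begin{proof}
See Appendix.
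\end{proof}

\textbf{Sharpness.} The two thresholds are exact for the hardest and the easiest plants with given $q_c$ and $\kappa$.

\begin{theorem}\label{th:sharp}
Fix a finite-state positive channel, $a\in(0,1)$ and $j\ge1$. Among the plants with $q_c=a$ and $\kappa=j$,
\begin{itemize}
\item[(a)] all are mean square stabilizable if and only if $\rho(PD)<a$;
\item[(b)] at least one is mean square stabilizable if and only if $\rho(P^jD)<a$.
\end{itemize}
Both statements remain true if only constant gains are allowed, and also if only single-input plants are considered.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Thus channel state information moves neither threshold. Theorems~\ref{th:converse} and~\ref{th:gain}, together with \eqref{eq:mahler}, immediately give two explicit special cases.

\begin{corollary}\label{cor:explicit}
Let the channel be finite-state and positive.
\begin{itemize}
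\item[(a)] For a single-input plant with $j$ eigenvalues on or outside the unit circle, counted with multiplicity, $M^2\rho(PD)<1$ is sufficient and $M^2\rho(P^jD)<1$ is necessary for mean square stabilizability.
\item[(b)] If $q_c=\rho(A)^{-2}$, the plant is mean square stabilizable if and only if $\rho(A)^2\rho(PD)<1$, and then a constant gain suffices. This holds for every single-input plant with exactly one eigenvalue of modulus greater than one.
\end{itemize}
\end{corollary}

\begin{remark}
Reversibility alone is not enough for either direction. Let $p_{11}=p_{12}=1/2$, $p_{21}=1$ and $D=\diag(0,1)$. Two consecutive losses never occur, so $\rho(PD)=0$, while $\bar q=1/3$. The scalar plant $A=2$, $B=1$ has $q_c=1/4<\bar q$, yet $u_k=-2x_k$ brings it to rest in two steps. The plant $\xi_{k+1}=2\xi_{k-1}+\nu_ku_k$ also has $q_c=1/4$, which exceeds $\rho(PD)$, yet it is not stabilizable. Indeed, with probability $2^{1-L}/3$ the first $L$ even-numbered packets are lost, and then $|\xi_{2L-1}|^2=4^L|\xi_{-1}|^2$.
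\end{remark}

\section{NUMERICAL EXAMPLE}
Consider first the inverted pendulum on a cart of \cite[Section V]{source}. It has one input and one eigenvalue of modulus greater than one, approximately $1.058$, so $q_c\approx0.89$. By Corollary~\ref{cor:explicit}(b), whenever this plant can be stabilized over a finite-state positive channel, it can be stabilized by a constant gain. On such a channel, a failure of $K_{\bar q}$ where a mode-dependent controller succeeds, like the one reported in \cite{source} for an interferer at $3.5$\,m, is cured by retuning to $K_{\beta_1}$.

With the interferer at $14$\,m, the WirelessHART model of \cite{source} has mean packet error rate $0.008$. Let its SNIR be Gauss--Markov. For any $r>0$, the conditional probability of losing the next packet is practically one in a deep fade, so the state-by-state condition $\operatorname{ess\,sup}Pq<q_c$ fails. However, for $0\le r\le0.95$ we have $p\le39$ and, allowing for rounding,
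\[
\|q\|_p\le\bar q^{\,1/39}\le0.0085^{1/39}<0.885<q_c .
\]
By Corollary~\ref{cor:analytic}, the gain $K_{0.885}$ stabilizes the pendulum for all these values of $r$, over the continuous-state channel and over every finite-state abstraction of it.

To see the effect of several unstable modes, take the Gilbert channel
\[
P=\begin{bmatrix}0.95&0.05\\0.20&0.80\end{bmatrix},\qquad D=\diag(0,\,0.5).
\]
Here $\bar q=0.1$ and $\beta_j=0.1+0.4\cdot0.75^j$, so
\[
\beta_1=0.4,\quad\beta_2=0.325,\quad\beta_3\approx0.269,\quad\beta_4\approx0.227 .
\]
A controllable single-input plant with eigenvalues $6/5$, $5/4$ and $4/3$ has $M=2$ and $q_c=0.25$. It passes the Bernoulli test by a wide margin. It also passes the burst test, since $\rho(A)^2\beta_1\approx0.71$. Nevertheless $\beta_3>q_c$, so by Theorem~\ref{th:converse} no controller stabilizes it. The same is true of every plant with $q_c=0.25$ and $\kappa\le3$, whatever its number of inputs. In contrast, the plant $\xi_{k+1}=2\xi_{k-3}+\nu_ku_k$ has the same $q_c$ and is stabilized by $u_k=-2\xi_{k-3}$, because $\beta_4<0.25$.

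\section*{APPENDIX}

\subsection{Proof of Proposition \ref{prop:examples}}
(a) After standardization, $(\Gamma_0,\Gamma_1)$ has the law of $(\sqrt r\,\zeta+\sqrt{1-r}\,\xi_i)_{i=0,1}$, with $\zeta,\xi_0,\xi_1$ independent standard normal variables. The two samples are i.i.d. given $\zeta$, and so are the regions that contain them.

(b) Let $\zeta$ be the state halfway between the sampling instants. The Markov property gives conditional independence, and reversibility gives equal conditional laws.

(c) Let $\zeta$ be the unordered pair $\{i,j\}$, $i\ne j$, with probability $4\mathbf p_ip_{ij}$, and the singleton $\{i\}$ with probability $\mathbf p_i(2p_{ii}-1)$. Two independent uniform draws from $\zeta$ equal $(i,j)$ with probability $\mathbf p_ip_{ij}$, for all $i$ and $j$.

(d) With $r=1-p_{12}-p_{21}\ge0$, the law of $(\theta_0,\theta_1)$ is a mixture of two equal draws from $\mathbf p$, with weight $r$, and two independent draws from $\mathbf p$, with weight $1-r$. Both are mixtures of i.i.d. pairs. \qed

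\subsection{Proof of Proposition \ref{prop:beta}}
Put $S_j=D^{1/2}P^jD^{1/2}$. Since $0\preceq P\preceq I$, we have $0\preceq S_{j+1}\preceq S_j\preceq I$, so $\beta_{j+1}\le\beta_j\le1$. Since also $P1=1$, every real $g$ satisfies $\langle g,P^jg\rangle\ge(\E g)^2$. Thus all quotients \eqref{eq:rayleigh} are positive, and $h=1$ gives $b\ge\bar q$.

The number \eqref{eq:rayleigh} is the Rayleigh quotient of $S_j$ at $f=\sqrt q\,h$. As $S_j$ preserves nonnegativity, $\beta_j$ is the supremum of its Rayleigh quotients over the functions $f\ge0$ that vanish where $q$ does. Any such $f$ is the $L^2$ limit of $\min\{f,C\sqrt q\}$ as $C\to\infty$, and for finite $\mathbb S$ it equals this function when $C$ is large. This proves the claims on $\sup\mathcal B_j$.

The probability in \eqref{eq:burst} equals $\langle\sqrt q,S_j^{L-1}\sqrt q\rangle$. It is at most $\bar q\beta_j^{L-1}\le\beta_j^L$. It is at least
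\[
\|h\|_\infty^{-2}\langle f,S_j^{L-1}f\rangle\ge\|h\|_\infty^{-2}\|f\|_2^2\,b^{L-1},
\]
by Jensen's inequality for the spectral measure of $f$. Finally, successive conditioning bounds the probability of $L$ consecutive losses by $(\operatorname{ess\,sup}Pq)^L$, so \eqref{eq:burst} gives $\beta_1\le\operatorname{ess\,sup}Pq$. \qed

\subsection{Proof of Proposition \ref{prop:growth}}
By Brunovsk\'y's theorem \cite{brunovsky}, there is a basis $e_{(i,l)}$, with $1\le i\le m$ and $1\le l\le n_i\le j$, such that the vectors $e_{(i,1)}$ span $\range B$ and
\begin{equation}\label{eq:brunovsky}
\begin{aligned}
Ae_{(i,l)}-e_{(i,l+1)}&\in\range B\quad(l<n_i),\\
Ae_{(i,n_i)}&\in\range B .
\end{aligned}
\end{equation}
We use these coordinates and declare the basis orthonormal, which only affects $c$.

\emph{Step 1: dynamic programming.} Define matrix functions on $\mathbb S$ by
\[
X_0=I,\qquad X_{k+1}(\theta)=\mathcal R_{q(\theta)}\big((PX_k)(\theta)\big).
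\]
Given $\mathcal H_t$, the variables $\nu_t$ and $\theta_{t+1}$ are independent, with laws determined by $\theta_t$. By \eqref{eq:R}, the nonnegative variables $V_t=x_t^*X_{k-t}(\theta_t)x_t$ therefore satisfy $\E(V_{t+1}\mid\mathcal H_t)\ge V_t$ for $t<k$, under any admissible input. Hence
\begin{equation}\label{eq:dp}
\sum\nolimits_\alpha\E\|x^\alpha_k\|^2\ge\E\tr X_k .
\end{equation}
For $0<\varepsilon<1$, define $X_k^\varepsilon$ in the same way, with $q_\varepsilon=\max\{q,\varepsilon\}$ in place of $q$. Since $aA^*YA\preceq\mathcal R_a(Y)\preceq A^*YA$ and $A$ is invertible, each $X_k^\varepsilon$ is bounded and has a bounded inverse. By induction on $k$, using dominated convergence and the monotonicity and upper semicontinuity of \eqref{eq:R}, $X_k^\varepsilon$ decreases to $X_k$ as $\varepsilon\downarrow0$. It thus suffices to bound $\E\tr X_k^\varepsilon$ from below, uniformly in $\varepsilon$. All matrix functions below are positive definite and bounded, with bounded inverses.

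\emph{Step 2: tilted laws.} Let $h$ realize $b$ in \eqref{eq:rayleigh}. Scale it so that $\langle qh,P^j(qh)\rangle=1$, and hence $\E(qh^2)=1/b$. For $0\le s\le2j$, put
\[
v_s=T^s(qh),\qquad\omega_s=v_sv_{2j-s}.
\]
These are bounded nonnegative functions, of $\theta$ for even $s$ and of $\zeta$ for odd $s$. Clearly $\omega_s=\omega_{2j-s}$, and adjointness of the half steps gives $\E\omega_s=1$. Define the finite numbers
\[
\eta_s=\E(\omega_s\log v_s)-\E(\omega_{s+1}\log v_{s+1}),\quad0\le s<2j .
\]
Let $g>0$ be a function of the same variable as $v_s$, with $g$ and $1/g$ bounded. The map $(v,g)\mapsto v\log(g/v)$ is jointly concave, so Jensen's inequality gives
\[
v_{s+1}\log\frac{Tg}{v_{s+1}}\ge T\Big(v_s\log\frac g{v_s}\Big).
\]
Multiply by $v_{2j-s-1}$, take expectations, and move $T$ onto $v_{2j-s-1}$ on the right. The result is
\begin{equation}\label{eq:scalar}
\E(\omega_{s+1}\log Tg)\ge\E(\omega_s\log g)-\eta_s .
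\end{equation}
The choice $g=1$ shows that $\eta_s\ge0$. The sum $\eta=\sum_{s=0}^{2j-1}\eta_s$ telescopes to $\E(\omega_0\log(v_0/v_{2j}))$. Jensen's inequality under the density $\omega_0$ now gives
\begin{align}
\E(\omega_0\log q_\varepsilon)-\eta
&=-\E\Big(\omega_0\log\frac{v_0}{q_\varepsilon v_{2j}}\Big)\nonumber\\
&\ge-\log\E(v_0^2/q_\varepsilon)\ \ge\ \log b .\label{eq:total}
\end{align}

\emph{Step 3: weighted pivots.} Given a total order on the indices $\alpha=(i,l)$ and a matrix $X\succ0$, define the pivots
\[
d_\alpha(X)=\min\big\{\|e_\alpha+y\|_X^2:\ y\in\operatorname{span}(e_{\alpha'})_{\alpha'<\alpha}\big\}.
\]
The product of the pivots over an initial segment of the order is the corresponding principal minor of $X$. Also $d_\alpha(X)\le\tr X$. As $d_\alpha$ is a minimum of linear functions of $X$, a matrix function $X$ satisfies
\begin{equation}\label{eq:concave}
d_\alpha(TX)\ge T\,d_\alpha(X).
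\end{equation}
For $\tau\in\{0,1,2\}$, define the \emph{age} and the \emph{depth} of $\alpha=(i,l)$ by
\begin{align*}
t_\tau(\alpha)&=2(n_i-l)+\tau,\\
\delta_\tau(\alpha)&=\min\{t_\tau(\alpha),\ 2n_i-t_\tau(\alpha)\}.
\end{align*}
Then $0\le\delta_\tau\le j$, the depth $\delta_\tau$ has the parity of $\tau$, and $|\delta_{\tau+1}-\delta_\tau|=1$. For a matrix function $X$, of $\theta$ if $\tau$ is even and of $\zeta$ if $\tau=1$, put
\begin{equation}\label{eq:Psi}
\Psi_\tau(X)=\sum\nolimits_\alpha\E\big(\omega_{\delta_\tau(\alpha)}\log d_\alpha(X)\big),
\end{equation}
with pivots taken in any order along which $\delta_\tau$ is nondecreasing. The value does not depend on this choice. Indeed, indices of equal depth have the same weight, and the product of their pivots is a ratio of two principal minors determined by $\delta_\tau$ alone.

\emph{Step 4: the channel step.} We claim that
\begin{equation}\label{eq:channelstep}
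\Psi_2(PX)\ge\Psi_0(X)-m\eta .
\end{equation}
For $\tau\in\{0,1\}$, order the indices so that $\delta_\tau+\delta_{\tau+1}$ is nondecreasing. If $\delta_\tau(\alpha)<\delta_\tau(\alpha')$, these depths differ by at least two, by parity. Then $\delta_{\tau+1}(\alpha)\le\delta_{\tau+1}(\alpha')$, so $\alpha$ precedes $\alpha'$. The same holds with $\tau$ and $\tau+1$ exchanged. Thus this one order can be used for both $\Psi_\tau$ and $\Psi_{\tau+1}$.

Compare the terms of index $\alpha=(i,l)$ in $\Psi_\tau(T^\tau X)$ and $\Psi_{\tau+1}(T^{\tau+1}X)$, and write $t=t_\tau(\alpha)$.
\begin{itemize}
\item If $t<n_i$, the depth goes from $t$ to $t+1$. Put $s=t$.
\item If $t\ge n_i$, the depth goes from $2n_i-t$ to $2n_i-t-1$. Put $s=2j-2n_i+t$.
\end{itemize}
Since $\omega_s=\omega_{2j-s}$, in both cases the weight changes from $\omega_s$ to $\omega_{s+1}$. By \eqref{eq:concave} and \eqref{eq:scalar}, the term decreases by at most $\eta_s$.

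For fixed $i$, as $l$ and $\tau\in\{0,1\}$ vary, $t$ takes each of the values $0,\dots,2n_i-1$ once. So $s$ takes each value in
\[
\{0,\dots,n_i-1\}\cup\{2j-n_i,\dots,2j-1\}
\]
once, the two sets being disjoint because $n_i\le j$. As all $\eta_s$ are nonnegative, the total decrease due to chain $i$ is at most $\eta$. Summing over the $m$ chains proves \eqref{eq:channelstep}.

\emph{Step 5: the control step.} We claim that every matrix function $Y$ of $\theta$ satisfies
\begin{align}
\Psi_0(\mathcal R_{q_\varepsilon}(Y))={}&\Psi_2(Y)+\log|\det A|^2\nonumber\\
&+m\,\E(\omega_0\log q_\varepsilon).\label{eq:controlstep}
\end{align}
Let $\sigma$ be the permutation with $\sigma(i,l)=(i,l+1)$ for $l<n_i$ and $\sigma(i,n_i)=(i,1)$. Then $\delta_2(\sigma\alpha)=\delta_0(\alpha)$. Choose an order for $\Psi_0$, and use its image under $\sigma$ for $\Psi_2$.

The indices with $\delta_0=0$ are the $m$ indices $(i,n_i)$. By \eqref{eq:brunovsky} and invertibility, $A$ maps the span of their basis vectors onto $\range B$. If $\delta_0(\alpha)>0$, all of them precede $\alpha$. By \eqref{eq:brunovsky} again, $A$ then maps the affine set in the definition of $d_\alpha$ onto the affine set in the definition of $d_{\sigma\alpha}$. The latter set is invariant under translation by $\range B$. On it, the functions $z\mapsto\|z\|_Y^2$ and $z\mapsto\min_u\|z+Bu\|_Y^2$ have the same minimum, and so does every function between them. By \eqref{eq:R},
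\[
d_\alpha(\mathcal R_{q_\varepsilon}(Y))=d_{\sigma\alpha}(Y)\quad\text{if }\delta_0(\alpha)>0 .
\]
By \eqref{eq:det}, passing from $Y$ to $\mathcal R_{q_\varepsilon}(Y)$ multiplies the product of all pivots by $|\det A|^2q_\varepsilon^m$. This factor therefore falls entirely on the pivots of depth zero. They have weight $\omega_0$, and $\E\omega_0=1$, which proves \eqref{eq:controlstep}.

\emph{Step 6: conclusion.} Combining \eqref{eq:total}, \eqref{eq:channelstep} and \eqref{eq:controlstep},
\[
\Psi_0(X_{k+1}^\varepsilon)\ge\Psi_0(X_k^\varepsilon)+\log\big(|\det A|^2b^m\big),
\]
and $\Psi_0(I)=0$. Let $\bar\omega=\max_s\|\omega_s\|_\infty$. By Jensen's inequality, each of the $n$ terms of $\Psi_0(X)$ is at most $\log(\bar\omega\,\E\tr X)$. Hence
\[
\E\tr X_k^\varepsilon\ge\bar\omega^{-1}\big(|\det A|^2b^m\big)^{k/n}.
\]
The right side does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ and using \eqref{eq:dp} gives \eqref{eq:growth}. \qed

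\subsection{Proof of Proposition \ref{prop:quotient}}
The sequence $W_0=0$, $W_{t+1}=I+\mathcal R_b(W_t)$ is nondecreasing. Suppose that it is bounded, with limit $W\succeq I$. The map $\mathcal R_b$ is continuous at positive definite matrices, so $W=I+\mathcal R_b(W)$, which contradicts $b\ge q_c$. Thus $\tr W_t\to\infty$. Let $X$ be a limit point of $W_t/\tr W_t$. From $W_t\preceq I+\mathcal R_b(W_t)$, homogeneity and upper semicontinuity, we obtain
\[
0\preceq X\preceq\mathcal R_b(X),\qquad X\ne0 .
\]
By monotonicity, every iterate $\mathcal R_b^t(X)$ has the same properties. Replace $X$ by an iterate of maximal rank. Then $\mathbb V_0\triangleq\ker X=\ker\mathcal R_b(X)$. Since $bA^*XA\preceq\mathcal R_b(X)$ and $b>0$, the subspace $\mathbb V_0$ is $A$-invariant.

On the nonzero space $\mathbb F^n/\mathbb V_0$ the form $X$ is positive definite, and $X\preceq\mathcal R_b(X)$ holds for the induced pair $(\tilde A,\tilde B)$. Taking determinants and using \eqref{eq:det} gives $|\det\tilde A|^2b^{\rank\tilde B}\ge1$. In particular, $\tilde A$ has an eigenvalue of modulus at least one.

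Put $\mathbb V=\mathbb V_0+\mathbb X_s$. Passing to $\mathbb F^n/\mathbb V$ deletes exactly the eigenvalues of $\tilde A$ in the open unit disc. So this quotient is nonzero, the modulus of the determinant does not decrease, and the rank of the input matrix does not increase. Since $b\le1$, the inequality persists. \qed

\subsection{Proof of Theorem \ref{th:converse}}
Suppose that some $b\in\mathcal B_\kappa$ satisfies $b\ge q_c$, and take $\mathbb V$ from Proposition~\ref{prop:quotient}. Because $\mathbb V\supseteq\mathbb X_s$, the matrix $\hat A$ is invertible, and $(\hat A,\hat B)$ is controllable with index at most $\kappa$. Apply Proposition~\ref{prop:growth} to this pair with $j=\kappa$, and lift its basis vectors to initial states in $\mathbb F^n$. Stabilizing inputs for these finitely many initial states are admissible for the quotient plant, and they drive the left side of \eqref{eq:growth} to zero. But the right side is at least $c>0$, a contradiction.

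Therefore $b<q_c$ for every $b\in\mathcal B_\kappa$. By Proposition~\ref{prop:beta}, $\bar q<q_c$ and $\beta_\kappa\le q_c$, with strict inequality for finite $\mathbb S$.

For the last inequality, note that $x_k=A^kx_0$ if the first $k$ packets are lost. The sum of $\|A^kx_0\|^2$ over an orthonormal basis of initial states is at least $\rho(A)^{2k}$. By \eqref{eq:burst}, stabilizability forces $\rho(A)^2b<1$ for every $b\in\mathcal B_1$, and Proposition~\ref{prop:beta} applies again. \qed

\subsection{Proof of Theorem \ref{th:gain}}
\emph{Step 1: the MARE.} The right side of \eqref{eq:mare} is the minimum over $K$, in the semidefinite order, of
\begin{equation}\label{eq:lyap}
Q+\beta A^*XA+(1-\beta)\big(A_K^*XA_K+K^*RK\big),
\end{equation}
where $A_K=A+BK$, and the minimum is attained at \eqref{eq:gain}. So it is a monotone and continuous function of $X\succeq0$. Since $\beta<q_c$, some $X'\succ0$ satisfies $X'\succ\mathcal R_\beta(X')$, and a large multiple of $X'$ is a supersolution of \eqref{eq:mare}. The iterates started from zero therefore increase to a solution $X\succeq0$. From now on $K=K_\beta$. If $Xx=0$, then \eqref{eq:lyap} gives $Qx=0$ and $Kx=0$, and then $XAx=0$. Observability yields $X\succ0$.

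Choose coordinates in which $X=I$. Then $A_K=(I-H)A$, where $H=B(R+B^*B)^{-1}B^*$ satisfies $0\preceq H\preceq I$. After a further unitary change of coordinates,
\[
A_K=\diag(t_1,\dots,t_n)A,\qquad0\le t_i\le1 .
\]
Put $s_i=(\beta+(1-\beta)t_i^2)^{1/2}$ and $C=\diag(s_1,\dots,s_n)A$. Then $C^*C=\beta A^*A+(1-\beta)A_K^*A_K$, so
\begin{equation}\label{eq:C}
C^*C=I-Q-(1-\beta)K^*RK\preceq I .
\end{equation}
None of these choices involves the channel.

\emph{Step 2: the second moments.} Let
\[
N_k(\theta)=\E(x_kx_k^*\mid\theta_{k-1}=\theta).
\]
Given $\theta_{k-1}$, the state $x_k$ is independent of $\theta_k$. By reversibility, $\E(x_kx_k^*\mid\theta_k)=(PN_k)(\theta_k)$. Given $\theta_k$, the variable $\nu_k$ is independent of $x_k$. Hence
\[
N_{k+1}=qA(PN_k)A^*+(1-q)A_K(PN_k)A_K^* .
\]
Put $Z_k=P^{1/2}N_k$ and $G=P^{1/2}DP^{1/2}$. Then $0\preceq G\preceq P$, $\|G\|=\beta_1\le\beta$, and
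\begin{equation}\label{eq:Z}
Z_{k+1}=G(AZ_kA^*)+(P-G)(A_KZ_kA_K^*).
\end{equation}
The functions $Z_k$ take Hermitian values, since $P^{1/2}$ is a real operator. We measure matrix functions in the norm $\|Z\|^2=\E\tr(Z^*Z)$. As $P^{1/2}$ is self-adjoint and fixes the constants,
\begin{equation}\label{eq:trace}
\begin{gathered}
\E\|x_k\|^2=\E\tr Z_k\le\sqrt n\,\|Z_k\|,\\
\|Z_0\|=\|x_0\|^2 .
\end{gathered}
\end{equation}

\emph{Step 3: contraction.} The $(i,l)$ entry of \eqref{eq:Z} reads
\[
(Z_{k+1})_{il}=\big[t_it_lP+(1-t_it_l)G\big](AZ_kA^*)_{il}.
\]
The operator in brackets has norm on $L^2(\mathbf p)$ at most
\[
t_it_l+(1-t_it_l)\beta=\beta+(1-\beta)t_it_l\le s_is_l,
\]
by the Cauchy--Schwarz inequality. Summing the squared norms of the entries gives $\|Z_{k+1}\|\le\|CZ_kC^*\|\le\|CZ_k\|$. By \eqref{eq:C},
\begin{align}
\Delta_k&\triangleq\|Z_k\|^2-\|Z_{k+1}\|^2\nonumber\\
&\ge\|Q^{1/2}Z_k\|^2+(1-\beta)\|R^{1/2}KZ_k\|^2 .\label{eq:dissipation}
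\end{align}

\emph{Step 4: a uniform rate.} By observability, there is $F$ such that $A_0=A-FQ^{1/2}$ satisfies $A_0^n=0$. Write \eqref{eq:Z} as $Z_{k+1}=P(A_0Z_kA_0^*)+E_k$, with
\begin{align*}
E_k={}&P(AZ_kA^*-A_0Z_kA_0^*)\\
&+(P-G)(A_KZ_kA_K^*-AZ_kA^*).
\end{align*}
When the two differences are expanded, every term contains $Q^{1/2}Z_k$, $KZ_k$, or the adjoint of one of them. Since $P$ and $P-G$ are contractions, \eqref{eq:dissipation} gives $\|E_k\|^2\le c_1\Delta_k$. Iterating $n$ times and using $A_0^n=0$,
\[
\|Z_{k+n}\|^2\le c_2\sum_{i=0}^{n-1}\Delta_{k+i}=c_2\big(\|Z_k\|^2-\|Z_{k+n}\|^2\big).
\]
Here $c_1$ and $c_2$ do not depend on the channel. Thus $\|Z_k\|^2$ is nonincreasing and shrinks by at least the factor $c_2/(1+c_2)$ every $n$ steps. Together with \eqref{eq:trace}, this proves \eqref{eq:decay}. \qed

\subsection{Proof of Corollary \ref{cor:analytic}}
For $r=0$ the channels are memoryless and $\beta_1=\bar q$. Let $r>0$. The operator $P^{1/2}$ of the analytic channel is the Gaussian transition operator with correlation $\sqrt r$. Nelson's hypercontractivity theorem \cite{nelson} states that $\|P^{1/2}f\|_s\le\|f\|_2$ for $s=1+1/r$.

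Let $U$ be the conditional expectation given the region of the SNIR, or the identity in the case of the analytic channel itself. The channel under study has transition operator $UPU$ on the range of $U$, and loss probability $Uq$. So its burst rate is $\|(Uq)^{1/2}UP^{1/2}\|^2$. Since $1/p+2/s=1$ and $U$ contracts every Lebesgue norm, H\"older's inequality gives
\begin{align*}
\E\big((Uq)\,|UP^{1/2}f|^2\big)&\le\|Uq\|_p\,\|UP^{1/2}f\|_s^2\\
&\le\|q\|_p\,\|f\|_2^2 .
\end{align*}
Hence $\beta_1\le\|q\|_p$. The last claim follows from Proposition~\ref{prop:examples}(a) and Theorem~\ref{th:gain}. \qed

\subsection{Proof of Theorem \ref{th:sharp}}
Put $M=a^{-1/2}>1$.

(a) If $\beta_1<a$, Theorem~\ref{th:gain} with $\beta=\beta_1$, $Q=I$ and $R=I$ gives a stabilizing constant gain for each plant in the class. Conversely, take a controllable single-input plant with characteristic polynomial $(z-M)(z-1)^{j-1}$. It has $\kappa=j$ and, by \eqref{eq:mahler}, $q_c=a$. If it is stabilizable, Theorem~\ref{th:converse} gives $M^2\beta_1<1$, that is, $\beta_1<a$.

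(b) Necessity follows from Theorem~\ref{th:converse}. For sufficiency, consider the single-input plant
\[
\xi_{k+1}=M\xi_{k+1-j}+\nu_ku_k
\]
with state $(\xi_k,\dots,\xi_{k+1-j})$. It is controllable and has characteristic polynomial $z^j-M$, so $\kappa=j$ and $q_c=a$. The constant gain $u_k=-M\xi_{k+1-j}$ gives $\xi_{k+1}=M(1-\nu_k)\xi_{k+1-j}$. By stationarity and \eqref{eq:burst},
\[
\E|\xi_{i+Lj}|^2\le(M^2\beta_j)^L|\xi_i|^2,\qquad1-j\le i\le0,
\]
which tends to zero as $L\to\infty$ when $\beta_j<a$.

Both test plants have a single input, and all the stabilizing controllers used above are constant gains. This proves the last assertion. \qed

\end{document}
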